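\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\spn}{\mathrm{sp}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Kullback-Leibler Optimism\\ and Regret Without the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in communicating Markov Decision Processes (MDPs) with $S$ states and $A$ actions whose transitions are local: a state and the possible outcomes of an action taken there are within $\lambda$ expected steps of each other. Rivers and mazes are local with a constant $\lambda$, yet their diameter $D$ can be of order $S$, and existing regret bounds are then vacuous for about $S^2$ steps. We give an optimistic algorithm, KL-Tour, whose regret is $\tilde O(\lambda\sqrt{SAT})$ at every horizon $T$, with no lower-order term and no knowledge of $\lambda$, $D$ or the transition graph. It therefore learns RiverSwim in a time nearly linear in its length. When $\lambda$ is known, the regret is $\tilde O(\sqrt{\min(\lambda^2,D)SAT})$, and we prove a matching lower bound. We also show that an algorithm which guards against all MDPs of a given diameter must suffer quadratic regret on a river. The key fact is that a Kullback-Leibler penalty makes optimistic values only logarithmically sensitive to the update of one transition.
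\end{abstract}

\section{Introduction}

An agent that learns to control a Markov Decision Process (MDP) from a single trajectory can only experiment where it stands. This handicap is usually measured by the diameter $D$, the expected time needed to travel between two states. Jaksch, Ortner and Auer~\cite{JOA} proved that the worst-case regret after $T$ steps is at least of order $\sqrt{DSAT}$, and that the optimistic algorithm UCRL2 achieves $\tilde O(DS\sqrt{AT})$.

Filippi, Capp\'e and Garivier~\cite{FCG} replaced the $L^1$ balls of UCRL2 by Kullback-Leibler (KL) balls. They observed much smaller regret in environments with reduced connectivity, such as RiverSwim~\cite{SL}, and gave two reasons: the optimistic model varies smoothly, and it eventually stops counting on transitions that are never seen. Their regret bound, however, has the same order as that of UCRL2. This raises the question of how fast such environments can really be learned.

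Later work has sharpened the behavior for large $T$. Talebi and Maillard~\cite{TM} analyzed KL-UCRL through the variance of the bias vector $h^*$. Bourel, Maillard and Talebi~\cite{BMT}, in the work closest to ours, introduced local diameters. Both bounds retain a term $D\sqrt T$. For a queueing model, \cite{AGR} removes $D$ from the leading term but not from the remainder. The minimax rate for large $T$ was reached in~\cite{ZJ,BZ}. The strongest general guarantee that we know of is due to Zamir, Zurek and Chen~\cite{ZZC}. Given the span $\spn(h^*)\le D$, it consists of a variance term plus $\Gamma\,\spn(h^*)SA$, where $\Gamma$ is the largest number of successors of a pair. All these bounds exceed the trivial bound $T$ as long as $T$ is below both $D^2$ and $\spn(h^*)SA$. On a river with $S$ states, which can be crossed in $O(S)$ steps, they say nothing before time $S^2$.

We show that this delay can be avoided. In every communicating MDP and without prior knowledge, our algorithm has regret
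\[
\tilde O\bigl(L\sqrt{SAT}+\Theta\bigr).
\]
Here $L$ is the travel time between two outcomes of the same action, and $\Theta$ is the length of one tour in which an informed agent tries every action. In local MDPs the second term is absorbed by the first, and the diameter disappears. We also determine, up to logarithms, the minimax regret as a joint function of locality and diameter.

Two obstacles must be overcome. The first is that an optimistic algorithm replans about $SA$ times, and each change of plan may waste a journey of length $D$. We plan towards a shrinking set of states and discard a state only while standing on it. The total cost of these removals is bounded like a nearest-neighbor tour~\cite{RSL}, an argument used for deterministic graph exploration in~\cite{TK}. All other updates are made cheap by a KL penalty. The resulting exponential Bellman equation is classical~\cite{HM,Tod}, and its link with optimism is known~\cite{NPB,OD}. What we add is a logarithmic bound on its sensitivity.

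The second obstacle is that the values depend on the data used to evaluate them, which normally costs a factor $\Gamma$. We test the model against held-out data, in the spirit of~\cite{Dwork}, and throw away samples that overfit. The analysis uses the leave-one-state-out device of~\cite{AKY}, a union bound over update histories as in~\cite{ZCLD}, and a small random bonus as in~\cite{Li}. They are tied together by a counting argument inspired by Moser and Tardos~\cite{MT}.

Section~\ref{sec:model} defines the model and its parameters. The algorithm is described in Section~\ref{sec:algo} and analyzed in Section~\ref{sec:regret}. Section~\ref{sec:bench} evaluates the bounds on standard environments, and Section~\ref{sec:disc} discusses the role of the KL divergence. The appendices contain the concentration lemmas and the lower bounds.

\section{Markov Decision Processes and hitting times}\label{sec:model}

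The state space $\X$ has $S\ge2$ elements, and there are $A$ actions. At time $t$ the agent is in state $X_t$, plays $A_t$, and observes the \emph{outcome} $(R_t,X_{t+1})\in[0,1]\times\X$. Given the past, its law depends only on $(X_t,A_t)$. We write $P(y;x,a)$ for the transition probabilities, and call $y$ a \emph{successor} of $(x,a)$ if $P(y;x,a)>0$. For $V\in\mathbb R^\X$, let $m_{xa}(V)$ and $v_{xa}(V)$ be the mean and variance of $R+V(Y)$, where $(R,Y)$ is an outcome of $(x,a)$.

The MDP is assumed to be communicating. The optimal average reward $\rho^*$ and a bias vector $h^*$ then satisfy~\cite{Put}
\[
h^*(x)+\rho^*=\max_a m_{xa}(h^*),\qquad x\in\X .
\]
Let $d(x,y)$ be the smallest expected time to reach $y$ from $x$, with $d(x,x)=0$, and let $D=\max d$. The function $d$ obeys the triangle inequality. Conditioning on the first step shows that $g_y=-d(\cdot,y)$ satisfies
\begin{equation}\label{eq:hit}
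\max_a m_{xa}(g_y)\ge g_y(x)+1,\qquad x\ne y .
\end{equation}

The \emph{spread} of the MDP is
\[
L=\max\bigl(\{1\}\cup\{d(y,y'):\ y,y'\text{ are successors of the same pair}\}\bigr).
\]
It equals $1$ in deterministic MDPs. Apart from this floor, it is at most the largest local diameter of~\cite{BMT}. The \emph{tour length} is $\Theta=\Theta_0+\Theta_1$, where $\Theta_0$ is the least weight of a spanning tree on $\X$ for the metric $d(x,y)+d(y,x)$, and
\[
\Theta_1=\sum_{x,a}\Bigl(1+\sum_y P(y;x,a)\,d(y,x)\Bigr).
\]
An agent who knows the MDP needs expected time $\Theta$ to walk around the tree, trying each action once and coming back after each try. Note that $D\le\Theta$ and $SA\le\Theta$.

The MDP is \emph{$\lambda$-local}, for $\lambda\ge1$, if for every pair $(x,a)$ we have $d(y,y')\le\lambda$ whenever each of $y,y'$ is either $x$ or a successor of $(x,a)$. Using a spanning tree made of possible transitions, we get
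\begin{equation}\label{eq:local}
L\le\lambda,\qquad \Theta\le4\lambda SA .
\end{equation}
Every communicating MDP is $D$-local, and no bound on the number of successors is assumed.

A vector $V\in\mathbb R^\X$ is \emph{regular} if $V(y)-V(x)\le d(x,y)$ for all $x,y$. For each pair, $R+V(Y)$ then ranges over an interval of length at most $L+1$. Each $g_y$ is regular by the triangle inequality. So is $h^*$, because no action increases $h^*$ by more than $1$ in expectation.

\section{The KL-Tour algorithm}\label{sec:algo}

The inputs are the horizon $T$, a confidence level $\delta\in(0,1)$ and an initial \emph{temperature} $\beta_0\ge1$. Put
\[
\ell=\log\frac{4SAT}{\delta},\qquad b=36\ell,\qquad J=\lceil\log_2((b+2)T)\rceil .
\]
Estimates are built from \emph{blocks}. A block $B$ consists of $n$ outcomes $(R_i,Y_i)$ of one pair, together with an independent variable $U_B$ uniform on $[0,1]$. At temperature $\beta$, its \emph{index} is
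\begin{equation}\label{eq:index}
Q_B(V)=\beta\log\Bigl(\frac1n\sum_{i=1}^n e^{(R_i+V(Y_i))/\beta}\Bigr)+\frac{\beta(b+U_B)}{n}.
\end{equation}
If $\hat p$ is the empirical law of the block, the first term equals
\[
\max_q\ \bigl\{\E_q[R+V(Y)]-\beta\,KL(q,\hat p)\bigr\}.
\]
Compared with~\cite{FCG}, the divergence is used as a penalty and its arguments are exchanged. We also use the \emph{control index}
\[
\bar Q_B(V)=\hat m+2\hat v/\beta,
\]
where $\hat m$ and $\hat v$ are the mean and variance of $R+V(Y)$ under $\hat p$.

\subsection{The search for the optimal average reward}

KL-Tour is a sequence of \emph{trials}, each of which starts with no data in the state where the previous one ended. A trial tries to earn a target reward $\rho$ per step. Its \emph{deficit} is the sum of $\rho-R_t$ over its steps, and its budget is
\[
G(\beta)=c_0\,\beta SA\,\ell^4,
\]
where $c_0\ge1$ is the numerical constant of Proposition~\ref{prop:trial}. A trial ends when the target is \emph{refuted}, when it has been \emph{sustained} for a prescribed time, or when the budget is \emph{overrun}. Algorithm~\ref{alg:main} uses these verdicts to tune $\rho$ and $\beta$.

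\begin{algorithm}[htbp]
\caption{KL-Tour (stopped after $T$ steps)}\label{alg:main}
\begin{algorithmic}[1]
\For{$\beta=\beta_0,2\beta_0,4\beta_0,\dots$}
\State $\bar\rho\gets1$, $w\gets1/4$, $f\gets0$
\Repeat
\State Run Trial$(\bar\rho-w,\ \beta,\ \lceil 2G(\beta)/w\rceil)$
\State If it is sustained: $w\gets w/2$, $f\gets0$
\State If it is refuted: $\bar\rho\gets\bar\rho-w$, $f\gets f+1$
\Until{the trial is overrun or $f=5$}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Optimistic planning within a trial}

The successive outcomes of each pair are cut into \emph{batches} $k=0,1,\dots$, where batch $k$ consists of $J+2$ blocks of size $2^k$. The first block of a batch is its \emph{control block}, which is never used for planning. When batch $0$ is complete, its second block becomes the \emph{active} block of the pair. All other blocks are \emph{spares}. We write $Q_{xa}$ for the index of the active block of $(x,a)$.

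The trial maintains a set $Z\subseteq\X$, which plays a role similar to that of the unknown states of R-MAX~\cite{BT}. A \emph{configuration} consists of a nonempty $Z$ and an active block for each pair $(x,a)$ with $x\notin Z$. Its \emph{value} $V$ solves
\begin{equation}\label{eq:bell}
V=0\ \text{ on } Z,\qquad V(x)+\rho=\max_aQ_{xa}(V)\ \text{ for } x\notin Z .
\end{equation}
To select a solution, put $u=e^{V/\beta}$. Then $K_Bu=e^{(Q_B(V)-\rho)/\beta}$ is a linear form in $u$ with nonnegative coefficients, written $K_{xa}$ for the active block. Call $u\in[0,\infty]^\X$ a \emph{supersolution} if
\begin{equation}\label{eq:super}
u\ge1\ \text{ on } Z,\qquad u(x)\ge K_{xa}u\ \text{ for all } x\notin Z \text{ and all } a .
\end{equation}
Value iteration started from the indicator of $Z$ increases to the smallest supersolution $u$. We define $V=\beta\log u$, which satisfies~\eqref{eq:bell}. Finding $u$ amounts to the linear program of minimizing $\sum_x u(x)$ over nonnegative vectors satisfying~\eqref{eq:super}. A trial solves $O(SA\ell^2)$ such programs. If $u$ ever has a zero coordinate, the trial is declared overrun; we shall see that this is unlikely.

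\begin{algorithm}[htbp]
\caption{Trial$(\rho,\beta,\tau_{\max})$}\label{alg:trial}
\begin{algorithmic}[1]
\State Forget all data; $Z\gets\X$, $V\gets0$
\Loop
\State Let $x$ be the current state
\If{some pair $(x,a)$ has no complete batch}
\State Play $a$\label{line:new}
\Else
\State Choose $a$ maximizing $Q_{xa}(V)$
\State Let $C$ be the control block of the last complete batch of $(x,a)$, $n$ its size, and $j$ the number of duels of $(x,a)$ since that batch was completed
\If{$x\in Z$ and $Q_{xa}(V)<\rho$}
\State \emph{Removal:} delete $x$ from $Z$. If $Z=\emptyset$, return \emph{refuted}; otherwise recompute $V$
\ElsIf{$j<J$ and $Q_{xa}(V)>\bar Q_C(V)+2^j\beta/n$}
\State \emph{Duel:} the next unused spare of that batch challenges the active block. The one with the smaller index at $V$ is active from now on, and the loser is discarded forever. Recompute $V$
\Else
\State Play $a$\label{line:play}
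\EndIf
\EndIf
\State If the deficit exceeds $G(\beta)$, return \emph{overrun}
\State If $\tau_{\max}$ steps have been played, return \emph{sustained}
\EndLoop
\end{algorithmic}
\end{algorithm}

Removals and duels take no time, and they always concern the state where the agent stands. The analysis depends on this.

\section{Regret bounds}\label{sec:regret}

\subsection{Theoretical results}

The regret is $\reg_T=\sum_{t=1}^T(\rho^*-R_t)$. The letter $c$ denotes positive numerical constants that may change from line to line.

\begin{theorem}\label{th:upper}
Fix a communicating MDP, an initial state, $T\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With $\beta_0=1+\sqrt{T/(SA)}$, KL-Tour satisfies, with probability at least $1-\delta$,
\[
\reg_T\le c\,\ell^5\bigl(L\sqrt{SAT}+\Theta\bigr).
\]
\item[(b)] With any $\beta_0\ge L+1$, it satisfies, with probability at least $1-\delta$,
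\[
\reg_T\le c\,\ell^5\Bigl(\sqrt{\min(L^2,D)\,SAT}+\beta_0SA+\Theta\Bigr).
\]
\end{enumerate}
\end{theorem}

In a $\lambda$-local MDP, \eqref{eq:local} and the trivial bound $\reg_T\le T$ remove the additive terms. At every horizon, part (a) gives
\[
\reg_T\le c\,\ell^5\lambda\sqrt{SAT}
\]
without prior knowledge. If $\lambda\le D$ is known, part (b) with $\beta_0=\lambda+1$ gives
\begin{equation}\label{eq:minimax}
\reg_T\le c\,\ell^5\sqrt{\min(\lambda^2,D)\,SAT}.
\end{equation}
The special case $\lambda=D$ is the rate $\sqrt{DSAT}$ at all horizons for a known diameter. In the worst case, the bound of~\cite{ZZC} reaches this rate only for $T\ge DS^3A$. The next result shows that~\eqref{eq:minimax} is optimal up to the logarithmic factor.

\begin{theorem}\label{th:lower}
Let $S\ge3$, $A\ge6$, $\lambda\ge5\max(8,\lceil\log_2S\rceil)$, $\lambda\le D\le\lambda S$ and $T\ge\min(\lambda^2,D)SA$. For every algorithm there are a $\lambda$-local MDP, with at most $S$ states, $A$ actions and diameter at most $D$, and an initial state, such that
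\[
\E[\reg_T]\ge c\sqrt{\min(\lambda^2,D)\,SAT}.
\]
\end{theorem}

The condition $D\le\lambda S$ is no restriction, since every $\lambda$-local MDP satisfies it. Finally, the gap between Theorem~\ref{th:upper}(a) and diameter-based guarantees cannot be closed by a better analysis of the latter.

\begin{theorem}\label{th:price}
Let $S\ge8$ be even and $A\ge3$. There is a deterministic $1$-local MDP $\mathbf M_0$ with the following property. If an algorithm has expected regret at most $T/10$ at horizon $T$ in all MDPs with $S$ states, $A$ actions and diameter at most $S$, then its expected regret in $\mathbf M_0$ at that horizon is at least $S^2(A-2)/160$.
\end{theorem}

Theorems~\ref{th:lower} and~\ref{th:price} are proved in Appendix~\ref{ap:lower}.

\subsection{Proof of the upper bound}

Part (a) of Theorem~\ref{th:upper} follows from part (b) if $L\le\sqrt{T/(SA)}$, and is trivial otherwise. For part (b), put $\kappa=\min(L^2,D)$. We may assume $T\ge\max(\kappa SA,\Theta)$, since the bound is trivial otherwise. In particular $D\le T$. Define
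\[
\beta^*=\max\Bigl\{\beta_0,\ \frac{\Theta}{SA},\ 48\sqrt{\frac{\kappa T}{SA}}\Bigr\}.
\]

\begin{proposition}\label{prop:trial}
There is a numerical constant $c_0$ with the following property. Run a trial for at most $T$ steps, from any state, with $\beta\ge L+1$ and $-1\le\rho<1$. With probability at least $1-\delta/T$:
\begin{enumerate}
\item[(i)] the vector $u$ never has a zero coordinate, and if the trial is refuted then $\rho^*\le\rho$;
\item[(ii)] if $\beta\ge\beta^*$, then after any number $\tau$ of steps of the trial,
\[
\sum_{t\le\tau}(\rho-R_t)\le G(\beta)\qquad\text{and}\qquad\sum_{t\le\tau}(R_t-\rho^*)\le G(\beta).
\]
\end{enumerate}
\end{proposition}

We first deduce the theorem. Each trial plays at least one step, so with probability at least $1-\delta$ these conclusions hold for all trials. Indeed, as long as they hold we have $\bar\rho\ge\rho^*\ge0$, and the next target lies in $[-1/4,1)$.

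A trial of width $w$ has target at least $\rho^*-w$, length at most $\lceil2G/w\rceil$ and deficit at most $G+1$. Its regret is therefore at most $3G+2$. For a given $\beta$, at most five trials are run at each width. At most $1+\log_2T$ widths occur, because a sustained trial lasts at least $1/w$ steps. Each temperature thus costs at most $c\,\ell\,G(\beta)$.

A temperature $\beta\ge\beta^*$ is never abandoned. No trial is overrun, by the proposition. If a trial of width $w$ is sustained, adding the two inequalities of (ii) gives $\rho-\rho^*\le w$, that is, $\bar\rho-\rho^*\le2w$. Hence $\bar\rho-\rho^*\le4w$ whenever a new width $w$ is entered, including the first. Each refutation lowers $\bar\rho$ by $w$ and keeps $\bar\rho\ge\rho^*$, so $f\le4$.

Summing over the temperatures up to $2\beta^*$ gives $\reg_T\le c\,\ell^5\beta^*SA$, which is Theorem~\ref{th:upper}(b). It remains to prove Proposition~\ref{prop:trial}.

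\subsection{Sensitivity of the value to one transition}

Fix a configuration, its smallest supersolution $u$, and a state $s\notin Z$. For $t\ge0$, let $F(t)$ be the smallest supersolution of the system obtained from~\eqref{eq:super} by replacing the constraints at $s$ with $u(s)\ge t$. The function $F$ does not depend on any block at $s$.

\begin{proposition}\label{prop:sens}
\begin{enumerate}
\item[(i)] Coordinatewise, $F$ is nondecreasing and convex, and $F(t)/t$ is nonincreasing. If $u(s)<\infty$, then $u=F(u(s))$.
\item[(ii)] For a block $B$ at $s$, put $\phi_B=\lim_{t\to\infty}K_BF(t)/t$. Suppose that $B$ is active and attains the maximum in~\eqref{eq:bell} at $s$. Replace it by a block $B'$ of the same pair. If $\beta\ge L+1$ and the old and new values $V,V'$ are regular, then $\phi_B\le1$ and
\[
V(s)-V'(s)\le\beta\Bigl(b+2+\log\frac1{1-\phi_B}\Bigr).
\]
\end{enumerate}
\end{proposition}

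\begin{proof}
(i) A supersolution for $t$ is one for every smaller $t$. The set of pairs ($t$, supersolution for $t$) is stable under convex combinations, and under multiplication by factors at least $1$. This gives the first three properties. Since $u$ is a supersolution for $t=u(s)$, we have $F(u(s))\le u$. Consequently $K_{sa}F(u(s))\le K_{sa}u\le u(s)$ for all $a$. So $F(u(s))$ satisfies~\eqref{eq:super}, and equals $u$ by minimality.

(ii) Let $\psi(t)=K_BF(t)$ and $t_0=u(s)$, so that $\psi(t_0)=t_0$. By (i), $\psi$ is finite and convex on $[0,\infty)$, with asymptotic slope $\phi_B\le1$. Its slope between $0$ and $t_0$ is then at most $\phi_B$, whence $\psi(0)\ge(1-\phi_B)t_0$. The new vector is $u'=F(u'(s))\ge F(0)$. Regularity of $V'$ and~\eqref{eq:index} give $Q_B(V')-Q_{B'}(V')\le\beta(b+2)$. Therefore
\[
u'(s)\ge K_{B'}u'\ge e^{-(b+2)}K_Bu'\ge e^{-(b+2)}\psi(0)\ge e^{-(b+2)}(1-\phi_B)\,u(s).\qedhere
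\]
\end{proof}

\subsection{Analysis of a trial}

We may suppose that an infinite sequence of independent outcomes is drawn in advance for each pair, and that the $i$-th play of the pair reveals its $i$-th term. All blocks are then defined from the start, and they are independent. Only batches with $2^k\le T$ matter. They contain $N\le cSA\ell^2$ blocks in all.

Let $B$ be a block of size $n$ of the pair $(x,a)$, and let $V$ be regular. Put $W_i=(R_i+V(Y_i)-m_{xa}(V))/\beta$ and $\sigma^2=v_{xa}(V)/\beta^2$. The \emph{error} of $B$ at $V$ is
\[
\xi_B(V)=\max\Bigl\{0,\ \Bigl|\sum_i W_i\Bigr|-\frac{n\sigma^2}8,\ \Bigl|\sum_i(W_i^2-\sigma^2)\Bigr|-\frac{n\sigma^2}8\Bigr\}.
\]
We set $\xi_B(V)=0$ if $V$ is not regular, in particular if it has an infinite coordinate. The following lemma is proved in Appendix~\ref{ap:conc}.

\begin{lemma}\label{lem:block}
Let $\beta\ge L+1$. For a fixed $V$, we have $\Prob(\xi_B(V)>z)\le4e^{-z/8}$ for $z\ge0$, and $\E e^{\xi_B(V)/16}\le5$. Moreover, for every regular $V$, writing $m,v,\xi$ for $m_{xa}(V)$, $v_{xa}(V)$, $\xi_B(V)$,
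\begin{align}
m+\frac\beta n\Bigl(b-\frac32\xi\Bigr)\ &\le\ Q_B(V)\ \le\ m+\frac{5v}{4\beta}+\frac\beta n(b+1+2\xi),\label{eq:Q}\\
m+\frac{5v}{4\beta}-\frac{5\beta\xi}n\ &\le\ \bar Q_B(V)\ \le\ m+\frac{3v}\beta+\frac{3\beta\xi}n .\label{eq:Qbar}
\end{align}
\end{lemma}

The proof of Proposition~\ref{prop:trial} excludes eight events, each of probability at most $e^{-\ell}\le\delta/(8T)$.

\paragraph{Step 1: optimism and regularity.}
At most $SAT$ blocks lie within the first $T$ outcomes of their pair. By Lemma~\ref{lem:block} with $z=24\ell$, outside an event of probability $4(S+1)SATe^{-3\ell}\le e^{-\ell}$, all of them satisfy
\begin{equation}\label{eq:opt}
Q_B(g)\ge m_{xa}(g)\quad\text{for } g=h^* \text{ and for every } g=g_y .
\end{equation}
Indices are monotone and commute with the addition of constants. Hence, if $g-V$ is at least as large at $x$ as at every state $Y_i$ of a block $B$,
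\begin{equation}\label{eq:touch}
Q_B(V)-V(x)\ge Q_B(g)-g(x).
\end{equation}

After a removal or a duel, the previous vector $u$ is a supersolution of the new system. Thus $V$ is nonincreasing in time, and $V\le0$. We show by induction that it stays finite and regular.

Suppose that the new $u$ vanishes on a nonempty set $O$. This set misses $Z$, and the active blocks at states of $O$ lead only to $O$. Take $y\in Z$, and let $x$ maximize $g_y-V_{\rm old}$ over $O$. The supersolution property of $V_{\rm old}$, followed by \eqref{eq:touch}, \eqref{eq:opt} and~\eqref{eq:hit}, gives
\[
\rho\ge\max_aQ_{xa}(V_{\rm old})-V_{\rm old}(x)\ge1 .
\]
This is a contradiction, so the new $V$ is finite.

Now take any $y$, and let $x$ maximize $g_y-V$ over $\X$. The same argument excludes $x\notin Z\cup\{y\}$. If $x=y$, the maximum is $-V(y)$. If $x\in Z$, it is $g_y(x)\le0\le-V(y)$. In both cases $g_y-V\le-V(y)$ everywhere, so $V$ is regular. It follows that $-D\le V\le0$.

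If the trial is refuted, the last value satisfies $\max_aQ_{xa}(V)-V(x)\le\rho$ at every state. At a maximizer of $h^*-V$, \eqref{eq:touch} and~\eqref{eq:opt} give $\rho^*\le\rho$. This proves~(i).

\paragraph{Step 2: the total error is small.}
A \emph{schedule} is an ordered list of instructions of two kinds: remove a given state, or let a given spare challenge the active block of its pair, with a prescribed winner. No state or spare is named twice, and at least one state is never removed. There are at most $(S+2N+1)^{S+N}\le e^{cSA\ell^3}$ schedules.

Start from $Z=\X$, with the second block of batch $0$ active for every pair. A schedule then determines a sequence of configurations, whose values are random variables defined whether or not the algorithm follows that schedule. Consider its $k$-th duel. Let $s_k$ be the state and $B_k$ the loser. In the configuration just before the duel, with value $V$, put
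\[
\xi_k=\xi_{B_k}(V),\qquad
\chi_k=\begin{cases}-\log(1-\phi_{B_k})&\text{if } s_k\notin Z\text{ and }\phi_{B_k}\le1,\\ 0&\text{otherwise.}\end{cases}
\]
For a control block $C$, let $\xi_C$ be the largest error of $C$ at the values of the schedule. We claim that, outside three events of probability at most $e^{-\ell}$, every schedule satisfies
\begin{equation}\label{eq:total}
\sum_k\xi_k+\sum_k\chi_k+\sum_C\xi_C\le cSA\ell^3 .
\end{equation}

Fix a schedule, and condition on all blocks other than $B_k$. If $s_k\in Z$, then $V$ is fixed. Otherwise $F$ is fixed, and by Proposition~\ref{prop:sens}(i) a regular $V$ belongs to the curve
\[
V^\theta=\beta\log F(e^{\theta/\beta}),\qquad |\theta|\le D,
\]
which is $1$-Lipschitz in the supremum norm. Cut $[-D,D]$ into at most $3T^2$ intervals of length at most $1/T$. In each, pick a $\theta$ for which $V^\theta$ is regular, if there is one. Moving a regular vector by $1/T$ to another regular vector changes each $W_i$ by at most $1/T$, because $\beta\ge2$. As $|W_i|\le1$ and $n\le T$, it changes the error by at most $5$. In both cases, Lemma~\ref{lem:block} gives
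\begin{equation}\label{eq:one}
\E\bigl[e^{\xi_k/16}\bigm|\text{all blocks but }B_k\bigr]\le15\,e^{5/16}T^2\le e^{c\ell}.
\end{equation}

Next, if $s_k\notin Z$, then $\phi_{B_k}$ equals $e^{U_{B_k}/n}$ times a quantity that does not depend on $U_{B_k}$. For $z\ge1$, the event $\chi_k>z$ confines $\log\phi_{B_k}$ to an interval of length at most $2e^{-z}$. Its conditional probability is thus at most $2Te^{-z}$, and~\eqref{eq:one} also holds with $\chi_k$ in place of $\xi_k$.

The variables $\xi_k$ are dependent, but \emph{$\xi_k$ does not involve $B_1,\dots,B_{k-1}$}, since these blocks have been discarded. In the product $\prod_ke^{\xi_k/16}$, the block $B_1$ therefore appears only in the first factor. We integrate it out by~\eqref{eq:one}, then do the same with $B_2$, and so on. This gives
\[
\E\exp\Bigl(\frac1{16}\sum_k\xi_k\Bigr)\le e^{cN\ell},
\]
and the same argument applies to $\sum_k\chi_k$.

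Finally, the values of a fixed schedule do not involve control blocks. Given all the other blocks, the $\xi_C$ are independent, with $\E e^{\xi_C/16}\le5(S+N+1)$. So $\sum_C\xi_C$ obeys the same bound. Markov's inequality and a union bound over schedules prove~\eqref{eq:total}. From now on we apply~\eqref{eq:total} to the schedule that the trial actually follows, omitting a final removal that empties $Z$.

\paragraph{Step 3: the cost of replanning.}
Number the steps of the trial from $1$, and let $V_t$ be the value in force when $A_t$ is played. Write $m_t$ and $v_t$ for $m_{X_tA_t}(V_t)$ and $v_{X_tA_t}(V_t)$, and put
\begin{align*}
e_t&=\rho+V_t(X_t)-m_t, & M_\tau&=\sum_{t\le\tau}\bigl(m_t-R_t-V_t(X_{t+1})\bigr),\\
\Sigma_\tau&=\sum_{t\le\tau}v_t, & \Delta_\tau&=\sum_{t<\tau}(V_t-V_{t+1})(X_{t+1}).
\end{align*}
Telescoping gives
\begin{equation}\label{eq:decomp}
\sum_{t\le\tau}(\rho-R_t)=\sum_{t\le\tau}e_t+M_\tau+\Delta_\tau+V_\tau(X_{\tau+1})-V_1(X_1).
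\end{equation}
The term $\Delta_\tau$ adds up, over removals and duels, the drop of $V$ at the state where the operation takes place.

A duel changes $V$ only if its state is outside $Z$ and the active block loses. That block attains the maximum in~\eqref{eq:bell}, so Proposition~\ref{prop:sens}(ii) bounds the drop by $\beta(b+2+\chi_k)$.

When $x$ is removed, regularity bounds the drop by $d(x,y)$ for every $y$ that remains in $Z$. Let $r$ be the $i$-th largest drop due to a removal. Take the states of the $i$ largest drops, together with a state that the schedule never removes. These $i+1$ states are at mutual distance at least $r$ for the metric $d(x,y)+d(y,x)$. Walking around the minimal spanning tree and taking shortcuts gives a cycle through them of length at most $2\Theta_0$. Hence $r\le2\Theta_0/(i+1)$. Summing over $i<S$ and using~\eqref{eq:total},
\begin{equation}\label{eq:drops}
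\Delta_\tau\le2\Theta_0\log S+c\beta SA\ell^3 .
\end{equation}

\paragraph{Step 4: the Bellman residuals.}
Each pair $(x,a)$ is played at most $J+2$ times at line~\ref{line:new}. At such a step $x\in Z$, so regularity gives $e_t\le1+\sum_yP(y;x,a)d(y,x)$. These steps contribute at most $(J+2)\Theta_1$ to $\sum_te_t^+$.

At line~\ref{line:play} we have
\[
\rho+V(x)\le Q_{xa}(V)\le\bar Q_C(V)+2^j\beta/n .
\]
The second inequality holds even if $j=J$, because regularity gives $Q_{xa}(V)-\bar Q_C(V)\le\beta(b+2)$. Let $j_C$ be the total number of duels in which the challenger comes from the batch of $C$. By~\eqref{eq:Qbar},
\begin{equation}\label{eq:res}
e_t\le\frac{3v_t}\beta+\frac\beta n\bigl(3\xi_C+2^{j_C}\bigr).
\end{equation}
The block $C$ serves for at most $2(J+2)n$ plays, which is the length of the next batch.

Suppose that $j_C\ge2$. At most one of these $j_C$ duels is lost by a block from an earlier batch, since afterwards both contestants come from the batch of $C$. So one of the last two, say duel $k$ of the schedule, has a loser of size $n$. The index of the loser is at least that of the active block, and hence exceeds $\bar Q_C(V)+2^{j_C-2}\beta/n$. Comparing~\eqref{eq:Q} with~\eqref{eq:Qbar}, we obtain
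\[
2^{j_C}\le4\,(b+1+2\xi_k+5\xi_C).
\]
Different control blocks are charged to different duels. Summing~\eqref{eq:res} and using~\eqref{eq:total},
\begin{equation}\label{eq:resid}
\sum_{t\le\tau}e_t^+\le\frac{3\Sigma_\tau}\beta+c\,\ell\,\Theta_1+c\beta SA\ell^4 .
\end{equation}

\paragraph{Step 5: conclusion.}
We need a total variance bound of the kind used in~\cite{AOM,ZZC}. It is proved in Appendix~\ref{ap:conc}.

\begin{lemma}\label{lem:mart}
Let $\beta\ge L+1$ and $\rho\ge-1$. Let $(V_t)$ be a nonincreasing sequence of regular vectors in $[-D,0]^\X$, each determined before the outcome of step $t$. With the notation of Step 3, each of the three inequalities
\begin{gather*}
M_\tau\le\Sigma_\tau/\beta+\beta\ell,\qquad -M_\tau\le\Sigma_\tau/\beta+\beta\ell,\\
\Sigma_\tau\le8D\sum_{t\le\tau}e_t^++36D(\tau+\Delta_\tau+D\ell)
\end{gather*}
holds simultaneously for all $\tau$ with probability at least $1-e^{-\ell}$.
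\end{lemma}

Let $\beta\ge\beta^*$ and $\Lambda=\beta SA\ell^4$. Then $\ell\Theta$, $\ell D$ and $\kappa T/\beta$ are all at most $\Lambda$. Apply the first and third inequalities of the lemma to the trial, stopped at the first irregular value. By Step 1, this stopping does not occur.

If $\kappa=L^2$, then $v_t\le L^2$ and $\Sigma_\tau/\beta\le\Lambda$. Otherwise $\kappa=D$ and $T\ge DSA$, so that $\beta\ge48D$. Inserting~\eqref{eq:drops} and~\eqref{eq:resid} in the third inequality gives $\Sigma_\tau\le\Sigma_\tau/2+cD(T+\Lambda)$. In both cases $\Sigma_\tau/\beta\le c\Lambda$. Since $V_1=0$ and $V_\tau\le0$, \eqref{eq:decomp} now shows that the deficit is at most $c\Lambda$.

Finally, apply the second and third inequalities to the constant sequence $V_t=h^*-\max h^*$, with $\rho^*$ in place of $\rho$. For this sequence $e_t\ge0$ and $\Delta_\tau=0$. The same two cases give $\Sigma_\tau/\beta\le\frac16\sum_te_t+c\Lambda$, and~\eqref{eq:decomp} yields
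\[
\sum_{t\le\tau}(R_t-\rho^*)\le-\sum_{t\le\tau}e_t+\frac{\Sigma_\tau}\beta+\beta\ell+D\le c\Lambda .
\]
None of these constants depends on the budget, which only decides when the trial stops. Taking $c_0$ larger than both final constants proves Proposition~\ref{prop:trial}. \qed

\section{Benchmark environments}\label{sec:bench}

Consider \emph{RiverSwim} with $S$ states and reward $1$ at the right end. Swimming left always succeeds. Swimming right moves the agent right with probability $0.35$ and left with probability $0.05$, a move off the river being replaced by staying put. Then $d(x+1,x)=1$ and $d(x,x+1)\le1/0.3$, so the MDP is $7$-local for every $S$, whereas $D$ and $\spn(h^*)$ are of order $S$. Up to logarithms, the guarantees compare as follows.
\begin{center}
\begin{tabular}{lll}
Algorithm & Regret bound & Below $T$ from\\ \hline
UCRL2 \cite{JOA}, KL-UCRL \cite{FCG} & $S^2\sqrt T$ & $S^4$\\
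UCRL3 \cite{BMT} & $S\sqrt T$ (leading term) & $S^2$ at best\\
FOCUS, span known \cite{ZZC} & $\sqrt{ST}+S^2$ & $S^2$\\
KL-Tour & $\sqrt{ST}$ & $S$
\end{tabular}
\end{center}
The last entry cannot be improved, since reaching the right end takes at least $S-1$ steps.

The same holds in \emph{mazes}. Take any connected set of grid cells, where the intended move succeeds with probability at least $0.8$ and the agent otherwise stays or slips to a neighbor. The graph distance to a target can be decreased by $0.6$ per step in expectation, so the maze is $4$-local whatever its walls. One may add, in a bounded number of cells, an action that deterministically sends the agent to a distant cell. The MDP need no longer be local, but $L\le4$ and $\Theta=O(SA)$, so the regret is still $\tilde O(\sqrt{SAT})$.

In \emph{SixArms}~\cite{SL}, on the other hand, the best state is entered by a rare transition. The spread is then comparable to the diameter, and locality brings no gain.

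\section{Discussion}\label{sec:disc}

The two advantages of KL optimism put forward in~\cite{FCG} both have quantitative counterparts in our analysis.

\subsection*{Continuity}

Consider the symmetric random walk on $\{0,\dots,k\}$, reflected at $0$, with $Z=\{k\}$ and all rewards equal to $\rho$. Lower the reward at $0$ by $1/2$. The walk started at $0$ visits this state $k$ times on average, so the ordinary value at $0$ drops by $k/2$. Thus a single local update can cost as much as crossing the whole space. With the KL penalty, $u$ is affine and a direct computation gives a drop of
\[
\beta\log\bigl(1+k(e^{1/(2\beta)}-1)\bigr).
\]
The optimistic model steers away from the degraded state at a small cost in divergence. Proposition~\ref{prop:sens} extends this to all MDPs, and it is the reason why no term $DSA$ appears.

\subsection*{Unlikely transitions}

The KL ball of~\cite{FCG} lets an unobserved transition lead to the best state until enough evidence has accumulated against it. The index~\eqref{eq:index} only insures against unobserved transitions that gain about $\beta$. Theorem~\ref{th:price} shows that some such limit is necessary: ruling out long shortcuts costs order $S^2A$ on a river that has none.

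It also shows that the minimum in~\eqref{eq:minimax} cannot be reached at all horizons without prior knowledge. An algorithm with regret $\tilde O(\sqrt{SAT})$ in $\mathbf M_0$ must have linear regret in some MDP with $L\le D\le S$ until $T$ is of order $S^3A$, up to logarithms. With the default temperature, Theorem~\ref{th:upper}(b) applies as soon as $T\ge L^2SA$, which matches this threshold.

\subsection*{Limitations}

The term $\Theta$ cannot be dropped in general. Let one action move along a path $1\to2\to\dots\to S\to1$, and let all other actions return to state $1$, except for an unknown pair in the second half that loops with the only nonzero reward, equal to $1$. Here $L=1$. Each of the order $SA$ candidates takes at least $S/2$ steps to test, so the regret is of order $\min(T,S^2A)$.

We have not optimized constants or logarithms, and we make no claim about numerical performance. Our results concern KL-Tour and not KL-UCRL itself. It remains open whether hitting times can be replaced by the increments of $h^*$ in the definition of locality.

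\appendix

\section{Concentration lemmas}\label{ap:conc}

If $W$ is centered and $|\theta W|\le1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
\begin{equation}\label{eq:mgf}
\E e^{\theta W}\le\exp(\theta^2\,\E W^2).
\end{equation}
Let $(W_t)$ be martingale differences with $|\theta W_t|\le1$, $\theta>0$, and conditional variances $\sigma_t^2$. By~\eqref{eq:mgf} and the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:ville}
\sum_{t\le\tau}W_t\le\theta\sum_{t\le\tau}\sigma_t^2+\ell/\theta\qquad\text{for all }\tau .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For a regular $V$, the $W_i$ lie in an interval of length $1$ that contains $0$. The four variables $\pm W_i$ and $\pm(W_i^2-\sigma^2)$ are centered, bounded by $1$, and have variance at most $\sigma^2$. Chernoff's method with~\eqref{eq:mgf} and $\theta=1/8$ gives the tail bound. Integrating it gives the exponential moment.

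Let $\bar W$ and $\hat\sigma^2$ be the empirical mean and variance of the $W_i$, and put $\varepsilon=\xi/n$. Since $\bar W^2\le|\bar W|$, the definition of $\xi$ gives
\[
|\bar W|\le\tfrac18\sigma^2+\varepsilon,\qquad \tfrac34\sigma^2-2\varepsilon\le\hat\sigma^2\le\tfrac98\sigma^2+\varepsilon .
\]
On $[-1,1]$ we have $1+z+z^2/3\le e^z\le1+z+z^2$, and on $[0,1]$ we have $\log(1+z/3)\ge z/4$. Applying this to $W_i-\bar W$,
\[
\bar W+\hat\sigma^2/4\le\log\Bigl(\frac1n\sum_ie^{W_i}\Bigr)\le\bar W+\hat\sigma^2 .
\]
The middle term thus lies between $-\frac32\varepsilon$ and $\frac54\sigma^2+2\varepsilon$, which is~\eqref{eq:Q}. Likewise, $(\bar Q_B(V)-m)/\beta=\bar W+2\hat\sigma^2$ lies between $\frac{11}8\sigma^2-5\varepsilon$ and $\frac{19}8\sigma^2+3\varepsilon$, which gives~\eqref{eq:Qbar}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
The first two inequalities are~\eqref{eq:ville} with $\theta=1/\beta$. For the third, put $y_t=D+V_t(X_t)$ and $y_t'=D+V_t(X_{t+1})$, both in $[0,D]$. Let $\E_t$ denote expectation given everything that precedes the outcome of step $t$. The conditional variance $w_t$ of $y'_t$ is
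\[
w_t=\bigl[\E_ty_t'^2-y_t'^2\bigr]+\bigl[y_t'^2-y_t^2\bigr]+\bigl[y_t^2-(\E_ty_t')^2\bigr].
\]
The first bracket is a martingale difference, bounded by $D^2$, with variance at most $4D^2w_t$. By~\eqref{eq:ville} with $\theta=1/(8D^2)$, it sums to at most $\frac12\sum_tw_t+8D^2\ell$. The second telescopes to at most $D^2+2D\Delta_\tau$. The third is at most $2D(y_t-\E_ty_t')^+\le2D(e_t^++2)$. Hence
\[
\sum_{t\le\tau}w_t\le4D\sum_{t\le\tau}e_t^++8D\tau+4D\Delta_\tau+18D^2\ell .
\]
We conclude with $v_t\le2w_t+1/2$.
\end{proof}

\section{Lower bounds}\label{ap:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $\mu=\lambda/5$ and
\[
k=\Bigl\lfloor\min\Bigl\{\frac\mu4,\frac{2D}{5\mu},S-1\Bigr\}\Bigr\rfloor\ge2,\qquad q=\Bigl\lfloor\frac S{k+1}\Bigr\rfloor .
\]
Then $c\min(\lambda^2,D)\le k\mu\le\min(\lambda^2,D)$ and $cS\le kq\le S$. In particular $T\ge k\mu\cdot kq\cdot A$.

\emph{The MDPs.} The states are the pairs $(j,z)$, with a layer $j\in\{0,\dots,k\}$ and a column $z\in\mathbb Z/q\mathbb Z$. The agent starts in layer $0$. There are four \emph{steering} actions, with reward $0$. Two of them replace $z$ by $2z$ or by $2z+1$. The other two move one layer up or one layer down, when possible, with probability $1/(2\mu)$. Thus $d((j,z),(j',z'))\le2\mu|j-j'|+\mu$. The diameter is at most $(2k+1)\mu\le D$.

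The remaining $A'=A-4$ actions are \emph{arms}. An arm draws a new column uniformly at random and, independently, acts on the layer as follows.
\begin{itemize}
\item In layer $0$ it pays $0$ and moves up with probability $1/\mu$.
\item In layer $k$ it pays $1$ and moves down with probability $1/\mu$.
\item In an interior layer it pays $1/2$. Each interior state has one \emph{good} arm, which moves up and down with probability $k/\mu$ each. The other arms are \emph{bad}: they move up with probability $(k-\varepsilon)/\mu$ and down with probability $(k+\varepsilon)/\mu$, where $\varepsilon\le1/4$ is chosen below.
\end{itemize}
Layers change by at most one, so the MDP is $5\mu$-local. The optimality equation holds with $\rho^*=1/2$ and $h^*(j,z)=j\mu/2$. The gap $\rho^*+h^*(x)-m_{xa}(h^*)$ is $\varepsilon$ for bad arms, at least $1/4$ for steering actions, and $0$ otherwise. Since the agent starts where $h^*$ is smallest, the expected regret is at least the expected sum of the gaps.

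Draw the good arms independently and uniformly; expectations include this draw. We may assume that the expected number of steering steps is at most $T/100$, since otherwise the regret is at least $T/400$.

\emph{Time spent in the interior.} The function $j(k-j)$ takes values in $[0,k^2/4]$. Its expected increment is at least $k/(2\mu)$ under an arm in a boundary layer, at least $0$ under a steering action there, and at least $-3k/\mu$ in the interior. If $I$ is the expected time spent in the interior, the expected number of arms played in boundary layers is therefore at most $k\mu/2+6I\le T/2+6I$. It follows that $I\ge0.07\,T$. For an interior state $x$, let $N_x$ count the times $t<T$ at which $A_t$ is an arm and $X_{t+1}=x$. Then $\sum_x\E N_x\ge0.06\,T$.

\emph{The visits are spread out.} For an interior layer $i$, the expected increment of $(j-i)^+$ is at least $-1/\mu$ under every action, and at least $k/(2\mu)$ under an arm in layer $i$. So the expected number of arms played in layer $i$ is at most $2\mu+2T/k\le4T/k$. An arm can lead to layer $i$ from at most three interior layers, or from the boundary with probability $1/\mu\le1/k$. Hence $\E N_x\le\nu:=13T/(kq)$. The same bound holds for the future arrivals given any history, so $\E N_x^2\le(1+2\nu)\E N_x$. Let $n=\lceil1+2\nu\rceil$, so that $T/(kq)\le n\le28T/(kq)$. From $\min(N_x,n)\ge N_x-N_x^2/(4n)$ we get
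\[
\E\min(N_x,n)\ge\tfrac34\E N_x .
\]

\emph{Change of measure.} Fix an interior state $x$, and stop the experiment after the $n$-th action played at $x$ or at time $T$. Let $H$ be the number of actions played at $x$, and $H_a$ the number of plays of arm $a$ there. Let $\Prob_a$ be the law when $a$ is the good arm at $x$, and $\Prob_0$ the law when all arms at $x$ are bad. Bounding the KL divergence of one transition by the $\chi^2$ divergence, the chain rule gives $KL(\Prob_0,\Prob_a)\le2\varepsilon^2\,\E_0H_a/(k\mu)$. By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $a$, is at most $\gamma=\varepsilon\sqrt{n/(k\mu A')}$. As $A'\ge2$,
\[
\frac1{A'}\sum_a\E_a[H-H_a]\ge\frac12\E_0H-n\gamma\ge\frac12\E H-\frac32n\gamma\ge\frac38\E N_x-\frac32n\gamma .
\]
Every action counted on the left has gap at least $\varepsilon$. Summing over the at most $kq$ interior states,
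\[
\E[\reg_T]\ge\varepsilon T\,(0.0225-42\gamma).
\]
Choose $\varepsilon$ so that $\gamma=1/4000$. Then $\varepsilon\le1/4$, because $n\ge k\mu A$. Moreover $\varepsilon\ge c\sqrt{k\mu\cdot kq\cdot A/T}$. The claimed bound thus holds on average, and hence for some choice of the good arms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
The argument hides a rare transition, as in the lower bounds of~\cite{FPL,ZZC}. The states of $\mathbf M_0$ are $1,\dots,S$, and the agent starts at $1$. One action moves from $x<S$ to $x+1$ with reward $0$. Another moves from $x>1$ to $x-1$ with reward $1$. Impossible moves, and the remaining $A-2$ \emph{idle} actions, leave the state unchanged and pay $0$. Then $\rho^*=1/2$. If idle actions are played $I$ times, the total reward is at most $(T-I)/2$, and the regret is at least $I/2$.

For $x\le S/2$ and an idle action $a$, let $\mathbf M_{xa}$ be the same MDP, except that $(x,a)$ jumps to state $S$ with probability $8/S$. Its diameter is at most $S$. Waiting for the jump and then descending to $x$ earns at least $(S/2)/(S/2+S/8)=4/5$ per step.

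Couple the runs in $\mathbf M_0$ and $\mathbf M_{xa}$ until the first jump. The probability $p$ of a jump within $T$ steps is at most $8/S$ times the expected number of plays of $(x,a)$ in $\mathbf M_0$. The expected reward in $\mathbf M_{xa}$ is at most $T/2+pT$. A regret of at most $T/10$ therefore forces $p\ge1/5$. So each of these $S(A-2)/2$ pairs is played at least $S/40$ times in expectation in $\mathbf M_0$. The expected regret in $\mathbf M_0$ is then at least $S^2(A-2)/160$.
\end{proof}

\end{document}
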